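\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\heta}{\widehat{\eta}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\sn}{\sigma_{\mathrm{noise}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Prox}{Prox}
\title{An Elementary Analysis of\\ Differentially Private Decoupled Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Chen, Luo, Wang and Liu on \textbf{Differentially Private Decoupled
Training (DP-DT)} says that the iterates converge almost surely to a point with a bounded
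subgradient. Its proof uses a Lyapunov potential, supermartingale convergence and the
Kurdyka--\L{}ojasiewicz property. We replace these tools by two telescoping inequalities.
The first gives convergence of all the models, at a geometric rate and with no assumption on
the loss. The second gives convergence of the multipliers and the subgradient bound, under
weaker forms of two conditions that the original proof uses but the statement omits. Without
them the theorem is false, and we show that neither can be dropped. We also derive the
recursion behind the accompanying privacy theorem by a short induction, with no log-Sobolev
inequality. That recursion holds for an idealized Markov chain. For DP-DT itself the privacy
theorem is false, and we determine the worst-case loss up to a factor tending to one.
\end{abstract}

\section{Introduction}

A trained neural network can reveal its training records. Differential privacy limits this
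leakage by adding noise, at some cost in accuracy. To reduce the cost, \citet{chen} propose
DP-DT, in which auxiliary models take noise-free steps and a noisy consensus step updates the
one model that is published. They state two guarantees.

\textbf{Global Convergence.} Their Theorem~11, which they present as the main theorem of the
analysis, says that the whole state converges almost surely, and that the augmented Lagrangian
has a subgradient of norm at most an explicit $\widetilde C$ at the limit. The proof passes
through three one-step estimates for the Lagrangian, a reset estimate, a Lyapunov potential,
the Robbins--Siegmund theorem, a relative error condition and the Kurdyka--\L{}ojasiewicz
(KL) inequality.

\textbf{Hidden State Privacy.} Their Theorem~16 bounds the R\'enyi privacy loss when only the
last model is released. The proof differentiates the divergence along a heat flow and tracks
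log-Sobolev constants.

Our starting point is that the convergence has nothing to do with descent. Clipping bounds the
update directions, and the growing penalty makes the step sizes summable. The models therefore
travel a finite distance, whatever the loss. Once they settle, each multiplier is a running
average of negative gradients.

\emph{Neither theorem is true exactly as printed, so we do not prove the printed statements.}
We prove corrected statements and give counterexamples that force the corrections. Our
contributions are the following.
\textbf{(1) A Short Convergence Proof:} Theorem~\ref{thm:main} gives every conclusion of the
main theorem for the models and multipliers, with the same learning-rate condition and a
constant no larger than $\widetilde C$. The proof takes about a page and uses no lemma of
\citet{chen} without reproving it.
\textbf{(2) A Short Privacy Proof:} Theorem~\ref{thm:chain} proves the privacy recursion for
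the Markov chain that \citet{chen} analyze, by shifting the noise.
\textbf{(3) Counterexamples:} Propositions~\ref{prop:conv} and~\ref{prop:priv} show in
dimension one where the printed statements fail.

\section{Related Work}

\textbf{Augmented Lagrangian Method.}
The KL route to convergence follows \citet{attouch}. The algorithm closest to DP-DT is that of
\citet{zhou}, which is analyzed through a merit function. Their Theorem~3.1 asserts convergence
of the multipliers only in expectation. The idea that bounded updates and a geometrically
growing penalty make ADMM a Cauchy sequence is known, and we take it from \citet{chan}. Here we
also need to handle Gaussian noise, an arbitrary convex regularizer and unscaled multipliers.
Our first inequality is a discrete form of the classical speed estimate for forced subgradient
flows \citep{brezis}. Our second is a quasi-Fej\'er inequality \citep{combettes} in the
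$\ell_1$ norm.

\textbf{Differential Privacy Accounting.}
We use R\'enyi differential privacy (RDP) \citep{mironov}. Last-iterate bounds come from shifted
divergences \citep{feldman,altschuler,kong} or from log-Sobolev inequalities \citep{ye}. Without
the proximal map, the recursion in Theorem~\ref{thm:chain} is due to \citet[Lemma~3.2]{ye}.
Steering one process onto another and paying for the added drift is the coupling method of
\citet{arnaudon}. Its closest use in privacy is the shifted interpolation of \citet{bok}, who
obtain sharper bounds by optimizing the shifts. What we add is a rescaling induction that yields
the log-Sobolev recursion directly. \citet{annamalai} shows that hiding the iterates of DP-SGD
need not help for general losses, and \citet{steinke} use linear losses as a test case for the
last iterate, as we do.

\section{Methodology}

\subsection{Preliminary}

\textbf{Notation.} The data are split into micro-batches $\mathcal D_m^k$, with $m\le M$ and
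$k\le K$. Each has a continuously differentiable loss $R(\cdot\,;\mathcal D_m^k)$ on $\R^d$,
and $R_k=\frac1M\sum_m R(\cdot\,;\mathcal D_m^k)$ is the loss of shard $k$. The regularizer
$r$ is proper, convex and lower semicontinuous. The state $w$ consists of the global model
$\theta$, the auxiliary models $\theta_k$ and the multipliers $\pi_k$. Given penalties
$\rho_k>0$, the augmented Lagrangian is
\begin{equation}\label{eq:lag}
\Lag(w)=r(\theta)+\frac1K\sum_{k=1}^K\Big[R_k(\theta_k)
+\langle\pi_k,\theta_k-\theta\rangle+\frac{\rho_k}{2}\|\theta_k-\theta\|^2\Big].
\end{equation}
The potential $\widetilde\Phi$ of \citet{chen} is $\Lag$ plus a term that does not involve $w$,
so $\partial\widetilde\Phi=\partial\Lag$.

We use three textbook facts. The subdifferential $\partial r$ is monotone, its graph is closed,
and $y=\Prox_{\eta,r}(x)$ if and only if $(x-y)/\eta\in\partial r(y)$. We put
$\dist(0,\emptyset)=\infty$.

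\textbf{Privacy Definitions.} For $\alpha>1$, let
$D_\alpha(P\|Q)=\frac1{\alpha-1}\log\E_P(dP/dQ)^{\alpha-1}$. A mechanism is
$(\alpha,\varepsilon)$-RDP if $D_\alpha\le\varepsilon$ for its outputs on any two datasets that
differ by replacing one record. We use that $D_\alpha$ does not increase under post-processing
and that $e^{(\alpha-1)D_\alpha(P\|Q)}$ is jointly convex in $(P,Q)$.

\subsection{Differentially Private Decoupled Training (DP-DT)}

Iteration $t=0,1,\dots$ uses mini-batch $m=1+(t\bmod M)$ and has three stages.

\textbf{Stage 1: Auxiliary Models and Multipliers.}
Let $g_k^{(t)}=\nabla R(\theta^{(t)};\mathcal D_m^k)$, and let $\hpi_k^{(t)}$ be the projection
of $\pi_k^{(t)}$ onto the ball of radius $C^{(t)}$. The optimizer supplies a diagonal matrix
$0\prec V_k^{(t)}\preceq\tau^{-1}I$. With $W_k^{(t)}=\rho_k^{(t)}\eta_k^{(t)}V_k^{(t)}$, set
\begin{equation}\label{eq:aux}
\begin{aligned}
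\theta_k^{(t+1)}&=\theta^{(t)}-W_k^{(t)}\big(g_k^{(t)}+\pi_k^{(t)}\big)/\rho_k^{(t)},\\
\pi_k^{(t+1)}&=\hpi_k^{(t)}-W_k^{(t)}\big(g_k^{(t)}+\pi_k^{(t)}\big),\\
u_k^{(t)}&=\hpi_k^{(t)}-2W_k^{(t)}\big(g_k^{(t)}+\pi_k^{(t)}\big).
\end{aligned}
\end{equation}
The step $\eta_k^{(t)}$ is the largest number between $0$ and a cap $\bar\eta_k^{(t)}$ for which
$\|u_k^{(t)}\|\le C^{(t)}$. The vector $-u_k^{(t)}$ is the $\theta$-gradient of the $k$-th
bracket in \eqref{eq:lag} after this stage.

\textbf{Stage 2: Global Model.}
With $u^{(t)}=\frac1K\sum_ku_k^{(t)}$ and independent $z^{(t)}\sim\mathcal N(0,\sn^2I)$, set
\begin{equation}\label{eq:global}
\theta^{(t+1)}=\Prox_{\heta^{(t)},r}\big(\theta^{(t)}+\heta^{(t)}(u^{(t)}-z^{(t)})\big),
\qquad \heta^{(t)}=\frac{K\eta_\theta}{\sum_k\rho_k^{(t)}}.
\end{equation}

\textbf{Stage 3: Penalties.} Periodically, $\rho_k$ is divided by $\gamma_k\in(0,1]$.

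\section{Convergence Analysis}

\subsection{Proof Roadmap}

The convergence analysis of \citet{chen} uses the following schedules (their Lemmas~2 and~6).
We assume them throughout this section.

\begin{assumption}[Schedules]\label{ass}
The thresholds $C^{(t)}$ are non-increasing, with limit $C$. There are $c>0$ and
$\gamma\in(0,1)$ such that $\rho_k^{(t)}\ge c\gamma^{-t}$ for all $k$ and $t$.
\end{assumption}

Their main theorem further assumes that $\eta_\theta<1$ and that
\begin{equation}\label{eq:rate}
\nabla R_k\text{ is $L$-Lipschitz},\qquad
\bar\eta_k^{(t)}<\frac{2\tau}{L+5\rho_k^{(t)}+2}\qquad\text{for all }k,t.
\end{equation}
It asserts that, almost surely, $w^{(t)}$ converges to a point $w^*$ with
\begin{equation}\label{eq:claim}
\dist(0,\partial\Lag(w^*))\le\widetilde C:=C+\sup_{t\ge1}\|g_r^{(t)}\|,
\qquad\text{where } g_r^{(t)}\in\partial r(\theta^{(t)}).
\end{equation}
\citet{chen} also list the penalties as part of $w$. These tend to infinity and must be left
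out. This does not affect \eqref{eq:claim}: when all $\theta_k$ equal $\theta$, the
subdifferential does not depend on $\rho_k$, and the derivative in $\rho_k$ is zero.

\textbf{Section~\ref{sec:error}} records the effect of clipping and the two missing conditions.
\textbf{Section~\ref{sec:main}} proves convergence of the models, and then of the multipliers.
\textbf{Section~\ref{sec:necessity}} shows that neither condition can be dropped.

\subsection{Error Quantification}\label{sec:error}

Apart from its middle assertion, the next statement is Lemma~2 of \citet{chen}. We reprove it in
Appendix~\ref{app:clip}.

\begin{lemma}[Clipping]\label{lem:clip}
We have $\|\pi_k^{(t+1)}\|\le C^{(t)}$,\;
$\|\theta_k^{(t+1)}-\theta^{(t)}\|\le C^{(t)}/\rho_k^{(t)}$,\; and
$\sum_t\|\pi_k^{(t)}-\hpi_k^{(t)}\|<\infty$.
\end{lemma}

Let $e_k^{(t)}=g_k^{(t)}-\nabla R_k(\theta^{(t)})$ be the mini-batch error. The two conditions
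are the events
\[
\text{(A)}\quad\sum_t\|W_k^{(t)}e_k^{(t)}\|<\infty\ \text{ for all }k,
\qquad\qquad
\text{(B)}\quad\sum_t\big(W_k^{(t)}\big)_{ii}=\infty\ \text{ for all }k,i.
\]
Stronger forms of both are used in Appendix~B.7 of \citet{chen}. There
$\sum_t\|e_k^{(t)}\|$ is declared finite, although the errors were only assumed bounded. Under
\eqref{eq:rate} this implies (A).\footnote{Elsewhere they measure the error from the gradient of
the full, $L$-smooth training loss. If those errors are summable, our proof applies with that
loss in place of $R_k$ in Lemma~\ref{lem:dual}. The conclusion is the same, because every
micro-batch gradient at the limit $\theta^*$ then equals the full gradient, and hence so does
$\nabla R_k(\theta^*)$.}
Also, $(\eta_k^{(t)}V_k^{(t)})^{-1}$ is absorbed there into a constant independent of $t$. That
keeps the diagonal of $W_k^{(t)}$ away from zero, which implies (B).

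\subsection{Global Convergence via Summable Steps}\label{sec:main}

A sequence has \emph{finite length} if the norms of its increments are summable. Such a sequence
converges.

\begin{lemma}[Finite Length of the Models]\label{lem:primal}
Almost surely, $\theta^{(t)}$ and all $\theta_k^{(t)}$ have finite length and lie within
$O(t\gamma^t)$ of a common limit $\theta^*$. The implied constant is random.
\end{lemma}

The reason is that, by monotonicity of $\partial r$, the speed
$\|\theta^{(t+1)}-\theta^{(t)}\|/\heta^{(t)}$ grows at most linearly. The proof is in
Appendix~\ref{app:primal}.

\begin{lemma}[Finite Length of the Multipliers]\label{lem:dual}
Assume \eqref{eq:rate}. Almost surely on \textup{(A)}, each $\pi_k^{(t)}$ has finite length. If
\textup{(B)} also holds, its limit is $-\nabla R_k(\theta^*)$.
\end{lemma}

Up to summable errors, each coordinate of $\pi_k^{(t)}$ moves toward that of
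$-\nabla R_k(\theta^*)$ without overshooting, so the distance traveled telescopes. The proof is
in Appendix~\ref{app:dual}. The main theorem now follows by evaluating $\partial\Lag$ at the
limit (Appendix~\ref{app:main}).

\begin{theorem}[Global Convergence]\label{thm:main}
Under Assumption~\ref{ass}, for any $\eta_\theta>0$, the following hold almost surely.
\begin{enumerate}
\item All the models converge to one point $\theta^*$ at rate $O(t\gamma^t)$. The multipliers
are bounded, and every cluster point $w^*$ of $w^{(t)}$ satisfies
$\dist(0,\partial_\theta\Lag(w^*))\le\widetilde C$.
\item If \eqref{eq:rate} and \textup{(A)} hold, then $w^{(t)}$ has finite length and converges to
a unique point $w^*$.
\item If \textup{(B)} holds as well, then
$\dist(0,\partial\Lag(w^*))\le C+\dist(0,\partial r(\theta^*))\le\widetilde C$.
\end{enumerate}
\end{theorem}

No KL property is needed, nor a lower bound on the potential, nor the condition $2C_1>C_2$ of
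\citet[Lemma~10]{chen}.

\subsection{Necessity of the Conditions}\label{sec:necessity}

The penalties have to grow. If they are constant, and the loss, the regularizer and the initial
multipliers are zero, then $\theta^{(t)}$ is a Gaussian random walk. The next result, proved in
Appendix~\ref{app:counter}, deals with (A) and (B).

\begin{proposition}[Counterexamples to the Printed Statement]\label{prop:conv}
There are two instances with $d=K=1$, squared loss, bounded mini-batch errors and
$\eta_\theta=\frac12$ that satisfy Assumption~\ref{ass} and \eqref{eq:rate}, and in which, with
probability at least $\frac34$, respectively:
\begin{enumerate}
\item \textup{(B)} holds, but the multiplier does not converge;
\item \textup{(A)} holds and $w^{(t)}$ converges, but \eqref{eq:claim} fails.
\end{enumerate}
\end{proposition}

\section{Privacy Loss Analysis}

\subsection{Preliminary}

As in Theorem~16 of \citet{chen}, we now hold $C$ and $\heta$ constant and run $E$ epochs, that
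is, $N=EM$ iterations. The initial state is independent of the data. Let $s^2$ be the
per-coordinate variance of the noise inside the proximal map, which their accounting writes as
$2\heta\sigma^2$. Put
\[
\Delta=\frac{\heta C}{K},\qquad B=\frac{\Delta^2}{s^2}=\frac{\heta C^2}{2K^2\sigma^2}.
\]
If the replaced record lies in mini-batch $m_0$, it is read at the times $t_l=(l-1)M+m_0-1$.
Let $H=\{t_1,\dots,t_E\}$. Their proof treats the two runs as the Markov chains
\begin{equation}\label{eq:chain}
X_{t+1}=T\big(F_t(X_t)+s\xi_t\big),\qquad X'_{t+1}=T\big(F'_t(X'_t)+s\xi_t\big),
\qquad X_0=X_0',
\end{equation}
driven by independent standard Gaussian vectors $\xi_t$, with the following properties.

\begin{assumption}[Idealized Chain]\label{ass:chain}
The maps are deterministic. $T$ is $L_T$-Lipschitz, and $F_t,F'_t$ are $L_F$-Lipschitz. For
$t\notin H$ we have $F_t=F'_t$, and for $t\in H$ we have $\sup_x\|F_t(x)-F'_t(x)\|\le\Delta$.
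\end{assumption}

\subsection{Privacy Accounting}

Define
\begin{equation}\label{eq:vq}
v_0=0,\qquad v_{t+1}=L_T^2(L_F^2v_t+s^2),\qquad q_t=\frac{L_F^2v_t}{L_F^2v_t+s^2}.
\end{equation}
The log-Sobolev constants of \citet{chen} obey the same recursion, with
$1/c_l^m=v_{(l-1)M+m-1}$. For us, $\sqrt{v_t}$ is just a Lipschitz constant of the $t$-th iterate
as a function of the noise. Call a shift $a=(a_0,\dots,a_{N-1})$ \emph{predictable} if each $a_t$
is a measurable function of $\xi_0,\dots,\xi_{t-1}$. The next lemma is the standard composition
bound for Gaussian mechanisms.

\begin{lemma}[Cost of a Shift]\label{lem:shift}
If $a$ is predictable and $\|a\|^2\le J$ everywhere, then
$D_\alpha(\xi+a\,\|\,\xi)\le\alpha J/2$.
\end{lemma}

\begin{theorem}[Privacy of the Idealized Chain]\label{thm:chain}
Under Assumption~\ref{ass:chain}, for any initial distribution,
\begin{equation}\label{eq:priv}
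D_\alpha(X_N\|X'_N)\le\varepsilon(m_0):=\frac{\alpha B}{2}\sum_{l=1}^E\
\prod_{t_l<t<N,\ t\notin H}q_t .
\end{equation}
If the data are shuffled uniformly once before training, the divergence is at most
$\frac1{\alpha-1}\log\big(\frac1M\sum_{m_0}e^{(\alpha-1)\varepsilon(m_0)}\big)$. If $L_FL_T<1$
and $M\ge2$, then $\varepsilon(m_0)\le\frac{\alpha B}{2}\big(1-(L_FL_T)^{2(M-1)}\big)^{-1}$ for
every $E$.
\end{theorem}

Both proofs are in Appendix~\ref{app:chain}. Unrolling Corollary~15 of \citet{chen}, which is
how they derive their Theorem~16, gives \eqref{eq:priv} with $B$ in place of $B/2$ and with
$q_t^{1/L_T^2}$ in place of $q_t$. For $L_T=1$ our bound is therefore half of theirs.

For $0<L_T<1$ their exponent is incorrect. Take $E=m_0=1$, $X_0=0$, $T(x)=L_Tx$,
$F_t(x)=L_Fx$ with $0<L_F\le1$, and $F_0'=F_0+\Delta$. The outputs are Gaussians of variance
$v_N$ whose means differ by $L_T(L_FL_T)^{N-1}\Delta$. Since $q_t=(L_FL_T)^2v_t/v_{t+1}$,
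equality holds in \eqref{eq:priv}. The product there tends to zero as $M\to\infty$, so no higher
power of it is a valid bound.

\subsection{Growth of the Privacy Loss of DP-DT}

DP-DT does not satisfy Assumption~\ref{ass:chain}. The constant $L_F=1-\eta_\theta$ of
\citet{chen} is computed with $\theta_k$ held fixed, but $\theta_k$ is reset to $\theta$ at each
iteration. Moreover, the multipliers remember the replaced record, so the two updates also differ
at times outside $H$. The worst case is as follows.

\begin{proposition}[Privacy of DP-DT]\label{prop:priv}
Suppose that the caps are fixed in advance and that $V_k^{(t)}$ depends only on the initial
state, on $\theta^{(0)},\dots,\theta^{(t)}$ and on shard $k$. Then DP-DT is
$(\alpha,2\alpha BN)$-RDP. Conversely, for all $E\ge3$, $M$, $K$, $\heta$ and $\eta_\theta$,
there is an instance with linear loss and $r=0$ whose final models on two neighboring datasets
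satisfy
\[
D_\alpha\ge2\alpha BN(1-2/E)^2 .
\]
Both statements hold with or without an initial shuffle.
\end{proposition}

The proof is in Appendix~\ref{app:priv}. For $E=4$ and $M=10$ the lower bound is $20\alpha B$,
while the unrolled recursion of \citet{chen} gives at most $4\alpha B$. The closed form printed
in their Theorem~16 differs from that recursion, but it fails too: for small $\eta_\theta$ it is
below $8\alpha B$ (Appendix~\ref{app:printed}).

\section{Discussion and Future Work}

Part~1 of Theorem~\ref{thm:main} holds for every loss, so it says nothing about the quality of
the limit. The models stop because their steps are summable. Condition (A) is automatic when
$M=1$, but it is restrictive for mini-batch training. A guarantee of stationarity would need
different schedules.

Proposition~\ref{prop:priv} is a worst-case statement and does not describe any particular
network. It does show that, at a constant step size, a convergent privacy bound for DP-DT needs
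further assumptions, such as contraction of the whole state including the multipliers. We leave
the search for useful assumptions of this kind open.

\section{Conclusion}

The convergence of DP-DT follows from two telescoping inequalities, and the privacy recursion of
the idealized chain follows from one induction on a shift of the noise. In both cases the short
proof exposes hypotheses that the printed statement needs.

\begin{thebibliography}{99}
\small
\bibitem[Altschuler and Talwar(2022)]{altschuler}
J.~M. Altschuler and K.~Talwar. Privacy of noisy stochastic gradient descent: More iterations
without more privacy loss. \emph{NeurIPS}, 2022.

\bibitem[Annamalai(2024)]{annamalai}
M.~S. M.~S. Annamalai. It's our loss: No privacy amplification for hidden state DP-SGD with
non-convex loss. arXiv:2407.06496, 2024.

\bibitem[Arnaudon et~al.(2006)]{arnaudon}
M.~Arnaudon, A.~Thalmaier and F.-Y. Wang. Harnack inequality and heat kernel estimates on
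manifolds with curvature unbounded below. \emph{Bull. Sci. Math.}, 130, 2006.

\bibitem[Attouch et~al.(2013)]{attouch}
H.~Attouch, J.~Bolte and B.~F. Svaiter. Convergence of descent methods for semi-algebraic and
tame problems. \emph{Math. Program.}, 137, 2013.

\bibitem[Bok et~al.(2024)]{bok}
J.~Bok, W.~Su and J.~M. Altschuler. Shifted interpolation for differential privacy.
arXiv:2403.00278, 2024.

\bibitem[Br\'ezis(1973)]{brezis}
H.~Br\'ezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les
espaces de Hilbert}. North-Holland, 1973.

\bibitem[Chan et~al.(2016)]{chan}
S.~H. Chan, X.~Wang and O.~A. Elgendy. Plug-and-play ADMM for image restoration: Fixed point
convergence and applications. arXiv:1605.01710, 2016.

\bibitem[Chen et~al.(2024)]{chen}
D.~Chen, H.~Luo, X.~Wang and C.~Liu. Differentially private neural network training under the
hidden state assumption. arXiv:2407.08233, first posted 2024. Numbering refers to the
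four-author version that presents DP-DT.

\bibitem[Combettes(2001)]{combettes}
P.~L. Combettes. Quasi-Fej\'erian analysis of some optimization algorithms. In \emph{Inherently
Parallel Algorithms in Feasibility and Optimization and Their Applications}. Elsevier, 2001.

\bibitem[Feldman et~al.(2018)]{feldman}
V.~Feldman, I.~Mironov, K.~Talwar and A.~Thakurta. Privacy amplification by iteration.
\emph{FOCS}, 2018.

\bibitem[Kong and Ribero(2024)]{kong}
W.~Kong and M.~Ribero. Privacy of the last iterate in cyclically-sampled DP-SGD on nonconvex
composite losses. arXiv:2407.05237, 2024.

\bibitem[Mironov(2017)]{mironov}
I.~Mironov. R\'enyi differential privacy. \emph{CSF}, 2017.

\bibitem[Steinke et~al.(2024)]{steinke}
T.~Steinke, M.~Nasr, A.~Ganesh et~al. The last iterate advantage: Empirical auditing and
principled heuristic analysis of differentially private SGD. arXiv:2410.06186, 2024.

\bibitem[Ye and Shokri(2022)]{ye}
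J.~Ye and R.~Shokri. Differentially private learning needs hidden state (or much faster
convergence). \emph{NeurIPS}, 2022.

\bibitem[Zhou et~al.(2025)]{zhou}
S.~Zhou, O.~Wang, Z.~Luo, Y.~Zhu and G.~Y. Li. Preconditioned inexact stochastic ADMM for deep
models. arXiv:2502.10784, 2025.
\end{thebibliography}

\appendix

\section{Convergence Analysis}

\subsection{Proof of Lemma~\ref{lem:clip}}\label{app:clip}

By \eqref{eq:aux}, $\pi_k^{(t+1)}=\frac12(u_k^{(t)}+\hpi_k^{(t)})$ and
$\rho_k^{(t)}(\theta_k^{(t+1)}-\theta^{(t)})=\frac12(u_k^{(t)}-\hpi_k^{(t)})$. Both have norm at
most $C^{(t)}$. Hence $\|\pi_k^{(t+1)}-\hpi_k^{(t+1)}\|\le C^{(t)}-C^{(t+1)}$, which is
summable. \qed

\subsection{Proof of Lemma~\ref{lem:primal}}\label{app:primal}

Put $p_t=u^{(t)}-z^{(t)}$ and $\nu_t=(\theta^{(t+1)}-\theta^{(t)})/\heta^{(t)}$. Then
\eqref{eq:global} says that $p_t-\nu_t\in\partial r(\theta^{(t+1)})$. For $t\ge1$, monotonicity
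gives $\langle(p_t-\nu_t)-(p_{t-1}-\nu_{t-1}),\nu_t\rangle\ge0$. By Cauchy--Schwarz,
\[
\|\nu_t\|\le\|\nu_{t-1}\|+\|p_t-p_{t-1}\| .
\]
Therefore $\|\nu_t\|\le\|\nu_0\|+2\sum_{i\le t}(C^{(0)}+\|z^{(i)}\|)$, which is almost surely
$O(t)$ by the strong law of large numbers. Since $\heta^{(t)}=O(\gamma^t)$, the increments of
$\theta^{(t)}$ are $O(t\gamma^t)$, and so are their tail sums. Finally,
$\|\theta_k^{(t+1)}-\theta^{(t)}\|=O(\gamma^t)$ by Lemma~\ref{lem:clip}. \qed

\subsection{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

Fix $k$, and write $W_t=W_k^{(t)}$ and $y_t=\pi_k^{(t)}+\nabla R_k(\theta^*)$. By
\eqref{eq:aux},
\[
y_{t+1}=(I-W_t)y_t-\delta_t,\qquad
\delta_t=\big(\pi_k^{(t)}-\hpi_k^{(t)}\big)+W_te_k^{(t)}
+W_t\big(\nabla R_k(\theta^{(t)})-\nabla R_k(\theta^*)\big).
\]
By \eqref{eq:rate}, $W_t$ is diagonal with entries in $[0,1]$. The three terms of $\delta_t$ are
absolutely summable: the first by Lemma~\ref{lem:clip}, the second by (A), and the third by
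Lemma~\ref{lem:primal} and the Lipschitz continuity of $\nabla R_k$. Working coordinate by
coordinate,
\[
\|y_{t+1}\|_1\le\|y_t\|_1-\|W_ty_t\|_1+\|\delta_t\|_1 .
\]
Summing gives $\sum_t\|W_ty_t\|_1<\infty$. Since $y_{t+1}-y_t=-W_ty_t-\delta_t$, the sequence
$y_t$ has finite length. If coordinate $i$ of its limit is nonzero, then
$\sum_t\|W_ty_t\|_1<\infty$ forces $\sum_t(W_t)_{ii}<\infty$. Under (B), the limit is therefore
zero. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Lemmas~\ref{lem:clip}--\ref{lem:dual} give the claims of boundedness, convergence and finite
length. At any cluster point $w^*$ we have $\theta_k^*=\theta^*$ and $\|\pi_k^*\|\le C$. So by
\eqref{eq:lag},
\[
\partial_\theta\Lag=\partial r(\theta^*)-\frac1K\sum_k\pi_k^*,\qquad
\nabla_{\pi_k}\Lag=0,\qquad
\nabla_{\theta_k}\Lag=\frac1K\big(\nabla R_k(\theta^*)+\pi_k^*\big).
\]
The first block is within $C+\dist(0,\partial r(\theta^*))$ of zero. Under the hypotheses of
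part~3, the last block vanishes by Lemma~\ref{lem:dual}. It remains to check that
$\dist(0,\partial r(\theta^*))\le\sup_t\|g_r^{(t)}\|$. If the supremum is finite, then
$g_r^{(t)}$ has a cluster point, which lies in $\partial r(\theta^*)$ because the graph of
$\partial r$ is closed. \qed

\subsection{Proof of Proposition~\ref{prop:conv}}\label{app:counter}

Each micro-batch is one record $x$, with loss $\frac12(\theta-x)^2$, so $L=1$. Omitting the
index $k=1$, take $r=0$, $\theta^{(0)}=\pi^{(0)}=0$, $V^{(t)}=\tau=\sn=1$, and
\[
C^{(t)}=4,\qquad\rho^{(t)}=2^{t+2},\qquad\bar\eta^{(t)}=\frac1{5\rho^{(t)}},\qquad
\eta_\theta=\frac12 .
\]
Then \eqref{eq:rate} holds, $\widetilde C=4$ and $\sum_t\heta^{(t)}=\frac14$. By Markov's
inequality, $\sum_t\heta^{(t)}|z^{(t)}|\le1$ with probability at least $\frac34$. On this event
$|\theta^{(t)}|\le2$ for all $t$. By Lemma~\ref{lem:clip}, $|\pi^{(t)}|\le4$, so
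$\hpi^{(t)}=\pi^{(t)}$.

\textit{1.} Let $M=2$, with records $1$ and $-1$. Then $|g^{(t)}|\le3$, so
$|\frac35\pi^{(t)}-\frac25g^{(t)}|\le4$ and the step always equals its cap. Thus
$W^{(t)}=\frac15$, (B) holds, and $g^{(t)}=4\pi^{(t)}-5\pi^{(t+1)}$. If $\pi^{(t)}$ converged, so
would $g^{(t)}=\theta^{(t)}-(-1)^t$. This is impossible, since $\theta^{(t)}$ converges.

\textit{2.} Let $M=1$, with record $11$. Then $e^{(t)}=0$, so (A) holds and $w^{(t)}$ converges.
But $|\nabla_{\theta_1}\Lag(w^*)|=|\theta^*-11+\pi^*|\ge5>\widetilde C$. \qed

\section{Privacy Loss Analysis}

\subsection{Proofs of Lemma~\ref{lem:shift} and Theorem~\ref{thm:chain}}\label{app:chain}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
The map $\xi\mapsto\xi+a(\xi)$ translates each block by a function of the earlier blocks. It is
therefore a bijection that preserves Lebesgue measure, and the likelihood ratio at the point
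$\xi+a$ is $\exp(\langle a,\xi\rangle+\|a\|^2/2)$. With $\beta=\alpha-1$,
\[
\E\,e^{\beta\langle a,\xi\rangle+\beta\|a\|^2/2}
\le e^{\alpha\beta J/2}\,\E\,e^{\beta\langle a,\xi\rangle-\beta^2\|a\|^2/2}
=e^{\alpha\beta J/2}.
\]
The last step integrates out $\xi_{N-1},\dots,\xi_0$ in turn.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
By joint convexity we may fix $X_0$. View $X_t$ and $X'_t$ as functions of
$\xi=(\xi_0,\dots,\xi_{t-1})$. By \eqref{eq:chain}, Cauchy--Schwarz and induction, $X'_t$ is
$\sqrt{v_t}$-Lipschitz. Let $J_0=0$, and let $J_{t+1}=J_t+B$ for $t\in H$ and $J_{t+1}=q_tJ_t$
otherwise. We claim that for each $t$ there is a predictable shift $a$ of length $t$ with
\[
X_t(\xi)=X'_t(\xi+a),\qquad\|a\|^2\le J_t .
\]
This is trivial for $t=0$. Given such an $a$ and any $q\in[0,1]$, the shift $(qa,b)$ with
\[
s\,b=F_t\big(X'_t(\xi+a)\big)-F'_t\big(X'_t(\xi+qa)\big)
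\]
is predictable and makes the chains agree at time $t+1$. If $t\in H$, take $q=1$, so that
$\|b\|^2\le B$. Otherwise take $q=q_t$. Then $s\|b\|\le L_F\sqrt{v_t}\,(1-q_t)\|a\|$ and
$L_F^2v_t/s^2=q_t/(1-q_t)$, so
\[
\|(q_ta,b)\|^2\le\big(q_t^2+q_t(1-q_t)\big)J_t=q_tJ_t .
\]
This proves the claim. Post-processing and Lemma~\ref{lem:shift} give
$D_\alpha(X_N\|X'_N)\le\alpha J_N/2$, which is \eqref{eq:priv}.

Under a shuffle $m_0$ is uniform, and joint convexity gives the second bound. If $L_FL_T<1$, then
$v_t\le v_{t+1}$ gives $q_t\le(L_FL_T)^2$. The $l$-th product in \eqref{eq:priv} has at least
$(M-1)(E-l)$ factors, and summing a geometric series gives the third bound.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:priv}}\label{app:priv}

\textit{1. Upper bound.} By joint convexity, fix the initial state and the shuffle. Then
$u_k^{(t)}$ is a function of $\theta^{(0)},\dots,\theta^{(t)}$ and of shard $k$. Only one shard
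differs, so along any fixed trajectory the two datasets give
$\|u^{(t)}-u'^{(t)}\|\le2C/K$. Write $s\xi_t=-\heta z^{(t)}$, and let
$a_t=\heta(u^{(t)}-u'^{(t)})/s$, evaluated along the first run. This shift is predictable, it
makes the second run reproduce the first, and $\|a\|^2\le4BN$. Apply Lemma~\ref{lem:shift}.

\textit{2. Lower bound.} Take $d=1$, $r=0$, $V_k^{(t)}=1$, a zero initial state, penalties
$\rho=\eta_\theta/\heta$, and caps $\omega/\rho$ with $0<\omega<\frac12$. Each micro-batch is one
record $x$, with loss $-x\theta$. All records are $0$ except one, which is $G=C+C/\omega$ in the
first dataset and $-G$ in the second. Only the shard of that record has a nonzero multiplier
$\pi$ or update $u_k$.

In the first run $\pi$ stays in $[0,C]$. When the record is read, the constraint on the step is
active, so $u_k=C$ and $\pi$ becomes $(\pi+C)/2$. At other times $u_k=(1-2\omega)\pi$ and $\pi$
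becomes $(1-\omega)\pi$. As $\omega\to0$, the updates that follow the $j$-th reading and precede
the next tend to $C(1-2^{-j})$. For each $j\ge0$ there are at most $M-1$ of them. So for small
$\omega$ we have $\sum_{t<N}u_k^{(t)}\ge C(N-2M)$, wherever the record lies.

These updates do not depend on the noise. The first output law $P$ is thus a Gaussian, or under a
shuffle a mixture of Gaussians, with variance $v=Ns^2$ and means at least $\mu=\Delta(N-2M)$. The
second output law $Q$ is its reflection. For $\lambda>0$, H\"older's inequality gives
\[
\frac{D_\alpha(P\|Q)}{\alpha}
\ge\frac{\log\E_Pe^{(\alpha-1)\lambda\theta}}{\alpha-1}
-\frac{\log\E_Qe^{\alpha\lambda\theta}}{\alpha}
\ge2\lambda\mu-\frac{\lambda^2v}{2}.
\]
At $\lambda=2\mu/v$ the right side is $2\mu^2/v=2BN(1-2/E)^2$. \qed

\subsection{Comparison with the Printed Bound}\label{app:printed}

The bound in Theorem~16 of \citet{chen} is at most
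$\max_{m_0}\alpha B\sum_{l=1}^E\Lambda(l,m_0)^{-1/L_T^2}$, where
\[
\Lambda(l,m_0)=\frac{c_l^{m_0}}{c_{E-1}^{M-1}}\,(L_F^2L_T^2)^{M(E-l)-m_0}
\prod_{p=l+1}^E\frac{c_p^{m_0}}{c_p^{m_0-1}} .
\]
Their constants start from $c_1^1=\infty$, which matches our deterministic start. In our
instance $L_T=1$. Take $E=4$ and $M=10$, and let $\eta_\theta\to0$ with $\heta=1$. Then
$L_F\to1$ and $v_t\to ts^2$, so
\[
\Lambda(l,m_0)^{-1}\to\frac{t_l}{28}\prod_{p=l+1}^4\frac{t_p}{t_p-1}
\le\frac{39}{28}\Big(\frac{10}{9}\Big)^3<2 .
\]
For small $\eta_\theta$ the printed bound is therefore below $8\alpha B$, while the true
divergence is at least $20\alpha B$.

\end{document}
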